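# Minimax and posterior rates for normal mixtures with independent location and scale, when the location law has no symmetric factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal mixtures on $\mathbb R^d$ are considered in which the location and the scale are independent, with unknown laws $F$ and $G$, and the scale ranges over $(0,\sigma_2]$. The minimax Wasserstein rates for both laws are determined up to constants. The law $F$ is assumed to have light tails and to satisfy a quantitative condition that excludes symmetric factors; without such a condition the model is not identifiable. For compactly supported $F$ and arbitrary $G$, the rate for $F$ is $(\ln\ln n/\ln n)^{1/2}$. It is the same for normal errors of unknown variance and for arbitrary spherically symmetric errors with bounded first moment. Under the bound $G((0,s])\ge e^{-bs^{-\nu}}$, it improves exactly when $\nu\le2$. Independent Dirichlet process priors with suitable base measures yield these rates at almost every truth. Once conditioned on the parameter class, they yield them uniformly over a smaller class of truths, whose scales have a bounded negative moment.

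## 1. Introduction

A normal mixture with independent location and scale is the law $P_{F,G}$ of $X=\theta+\sigma Z$, where $\theta\sim F$, $\sigma\sim G$ and $Z\sim N(0,I_d)$ are independent. If $\phi_\sigma$ denotes the density of $\sigma Z$, the density of $X$ is

$$f_{F,G}(x)=\int_0^{\sigma_2}\!\!\int_{\mathbb R^d}\phi_\sigma(x-\theta)\,\mathrm dF(\theta)\,\mathrm dG(\sigma),\qquad x\in\mathbb R^d .$$

The bound $\sigma_2$ is known, both mixing distributions are unknown, and an i.i.d. sample $X^n=(X_1,\dots,X_n)$ is observed.

For $d=1$, Scricciolo (2001, Theorem 3.1) gave $F$ and $G$ independent Dirichlet process priors. She obtained Hellinger rates depending on the tail of one base measure at infinity and of the other at zero. She noted that optimal rates were unknown, and proposed relaxing compact support to sub-Gaussian tails. Much is now known about estimating the density; see Ghosal and van der Vaart (2001) and, for the optimal rate with known scale, Chen and Wu (2026). Here we ask whether the data separate $F$ from $G$, and how fast. For this problem the two tails turn out to govern the optimal rate itself.

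Wasserstein rates for a mixing distribution have mostly been derived with a known error law (Nguyen, 2013; Rousseau and Scricciolo, 2024). Butucea and Matias (2005) allowed one unknown scale parameter. For normal errors and bounded locations, Kotekal (2024) found the optimal rate $\ln\ln n/\ln n$ for the common variance, and Bariletto *et al.* (2026) obtained logarithmic posterior rates for the common scale and for $F$. Delaigle and Hall (2016) proposed an estimator of $F$ for errors known only to be symmetric. Gassiat *et al.* (2022) treated unknown errors made of two independent blocks, which covers neither $d=1$ nor $\sigma Z$ with random $\sigma$. We know of no earlier minimax rate for the present model, or for unknown symmetric errors.

Some definitions are needed. Fix $\delta\in[2,\infty]$ and $\nu\in(0,\infty]$, and define $p$ and $r$ by

$$\frac1p=1-\frac1\delta,\qquad \frac1r=\frac12+\frac1\nu .$$

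The case $(\delta,\nu)=(2,\infty)$ is excluded throughout, because a normal component could then be moved between location and error. Write $\hat\mu(t)=\int e^{it\cdot x}\mathrm d\mu(x)$ and

$$m_F(z)=\max\{|\hat F(zu)|:u\in\mathbb R^d,\ |u|=1\},\qquad z\in\mathbb C .$$

Let $\mathcal F(b)$ be the set of laws $F$ with all exponential moments such that

$$e^{-b(1+|z|^p)}\le m_F(z)\le e^{b(1+|z|^p)}\qquad\text{for all }z\in\mathbb C. \tag{1.1}$$

Let $\mathcal G(b)$ be the set of laws on $(0,\sigma_2]$ such that

$$G((0,s])\ge e^{-bs^{-\nu}}\qquad\text{for all }s\in(0,\sigma_2], \tag{1.2}$$

with no restriction if $\nu=\infty$. Put $\Theta(b)=\mathcal F(b)\times\mathcal G(b)$. The Wasserstein distance of order one is denoted by $W$, and $\widetilde W(G,G')$ is the same distance between the laws of $\sigma^2$. Finally, set

$$\varepsilon_n=\begin{cases}(\ln\ln n/\ln n)^{1/2-1/\delta}, & 1/\delta+1/\nu<1/2\quad\text{(case I)},\\[2pt] (\ln n)^{-(1/2-1/\delta)}, & 1/\delta+1/\nu=1/2\quad\text{(case II)},\\[2pt] \big\{(\ln\ln n)^{1/2}/(\ln n)^{1-1/\delta}\big\}^{2/(\nu+2)}, & 1/\delta+1/\nu>1/2\quad\text{(case III)},\end{cases}$$

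and $\tilde\varepsilon_n=\max\{\varepsilon_n^2,1/\ln n\}$. The three cases correspond to $r>p$, $r=p$ and $r<p$.

**Theorem 1.1.** *There is $b^*=b^*(d,\delta,\nu,\sigma_2)$ such that, for every $b\ge b^*$,*

$$\inf_{F_n}\sup_{\Theta(b)}E\,W(F_n,F)\asymp\varepsilon_n,\qquad \inf_{G_n}\sup_{\Theta(b)}E\,\widetilde W(G_n,G)\asymp\tilde\varepsilon_n,$$

*the infima being over all estimators. The upper bounds hold for every $b$, with estimators not depending on $b$.*

*If $\delta>2$, the rate of case I is also the minimax rate for $F\in\mathcal F(b)$ in two other models: the one where $G$ is an unknown point mass, and the one where $\sigma Z$ is replaced by any spherically symmetric error with first absolute moment at most $b$.*

By Chernoff's bound, the right inequality in (1.1) says, up to constants, that $F$ has tails $e^{-c|\theta|^\delta}$, or bounded support if $\delta=\infty$. The left inequality is the substantive assumption. For $d=1$ it requires that $\hat F(z)$ and $\hat F(-z)$ are never both very small. The qualitative condition $m_F>0$ appears in the reconstruction of a signal from its phase (Hayes *et al.*, 1980). For $d\ge2$ and compact support, it is the Pompeiu property (Brown *et al.*, 1973). The quantitative form is of the kind used by Hörmander (1967).

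The condition excludes spherically symmetric laws, apart from point masses and, when $\delta=2$, normal laws. It is nevertheless generic: any law with the required tails falls in some $\mathcal F(b)$ after almost every addition of three atoms (Lemma A.3). Explicit members are given in Lemma A.5.

The left inequality cannot be dropped. Take the densities $h(\theta)\propto(1-|\theta|^2)_+^5$ for $\theta$ and $g(v)\propto\{v(\sigma_2^2-v)\}_+^3$ for $\sigma^2$. For small $\eta>0$, the functions $h+\eta\Delta^2h$ and $g+4\eta g''$ are also densities, where $\Delta$ is the Laplacian. The pairs $(h+\eta\Delta^2h,\,g)$ and $(h,\,g+4\eta g'')$ give the same mixture, since either change multiplies its characteristic function by $1+\eta|t|^4$.

The strategy is to show that, if two mixtures are close, the characteristic functions of their location laws differ essentially by a factor $e^{g}$, with $g$ even and holomorphic on a large disc. The size of $g$ then determines the rate. Three ingredients are borrowed: the cross-relation of blind channel identification (Xu *et al.*, 1995), extrapolation by Taylor polynomials (Meister, 2007), and the role of zero-free factors of order less than two in identifiability (Gassiat *et al.*, 2022).

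Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 treats posterior distributions. Auxiliary lemmas are in the Appendix. Constants $C$, $c$ and those implied by $\lesssim$ never depend on $n$ or on the particular members of a class.

## 2. Convergence rates of estimators for the mixing distributions

Define $\|\mu\|_*^2=c_d\int|\hat\mu(t)|^2(1+|t|)^{-d-1}\mathrm dt$, where $c_d$ makes the weight a probability density. This norm is dominated by the $L_1$-distance, hence by twice the Hellinger distance. The empirical measure satisfies $E\|\mathbb P_n-P\|_*^2\le1/n$ for every $P$, so the bounded differences inequality gives

$$P^n(\|\mathbb P_n-P\|_*>2x)\le e^{-nx^2/2},\qquad x\ge n^{-1/2}. \tag{2.1}$$

**Theorem 2.1.** *Let $b,\kappa>0$. For all large $n$, any two pairs in $\Theta(b)$ with $\|P_{F_1,G_1}-P_{F_2,G_2}\|_*\le n^{-\kappa}$ satisfy*

$$W(F_1,F_2)\lesssim\varepsilon_n,\qquad \widetilde W(G_1,G_2)\lesssim\tilde\varepsilon_n .$$

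*If $\delta>2$, the first bound holds, with the rate of case I, for any two spherically symmetric errors with first absolute moments at most $b$.*

*Proof.* Let $L_j(z)=\int e^{-\sigma^2z^2/2}\mathrm dG_j(\sigma)$. The difference of the characteristic functions of the two mixtures is $C$-Lipschitz. If its modulus is $y$ at a point $t$, the squared $\|\cdot\|_*$-distance is therefore $\gtrsim y^{d+2}(1+|t|)^{-d-1}$. Hence, with $\kappa'=\kappa/(d+2)$,

$$|L_1(t)\hat F_1(tu)-L_2(t)\hat F_2(tu)|\le n^{-\kappa'},\qquad t\in[-\ln n,\ln n],\ |u|=1. \tag{2.2}$$

If $\nu<\infty$, taking $s=\min\{\sigma_2,|t|^{-2/(\nu+2)}\}$ in (1.2) gives

$$L_j(t)\ge e^{-C(1+|t|^r)},\qquad t\in\mathbb R. \tag{2.3}$$

For a constant $c_0\in(0,1)$, put $V=c_0\ln n/\ln\ln n$ in case I and $V=c_0\ln n$ otherwise. Let $R=V^{1/p}$. Call a quantity *negligible* if, for every $K$, it is uniformly at most $e^{-KV}$ when $c_0$ is small enough and $n$ is then large enough. Multiplication by $e^{CV}$ preserves this property. The proof has four steps.

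*Step 1: elimination of the errors.* For unit vectors $u,v$, consider the entire function

$$\Omega_{u,v}(z)=\hat F_2(zu)\hat F_1(zv)-\hat F_1(zu)\hat F_2(zv).$$

By (2.2), $|L_2(t)\Omega_{u,v}(t)|\le2n^{-\kappa'}$. In case I let $T$ be a constant such that $L_2\ge1/2$ on $[-T,T]$. Otherwise let $T=R$, and use (2.3) with $r\le p$. In all cases $|\Omega_{u,v}|\le e^{CV}n^{-\kappa'}$ on $[-T,T]$.

By (1.1), $|\Omega_{u,v}|\le e^{CV}$ on $|z|\le24R$. Its Taylor polynomial of degree $m$ thus has error at most $e^{CV}(|z|/24R)^m$ on $|z|\le4R$. By Bernstein's lemma, a polynomial of degree $m$ bounded by one on $[-T,T]$ is bounded by $(12R/T)^m$ on $|z|\le4R$. Consequently,

$$\sup_{|z|\le4R}|\Omega_{u,v}(z)|\le e^{CV}\big\{(12R/T)^mn^{-\kappa'}+2^{-m}\big\}.$$

Take $m=\lceil K'V\rceil$ with $K'$ large. In all cases $m\ln(12R/T)\le CK'c_0\ln n$. So $\Omega_{u,v}$ is negligible on $|z|\le4R$.

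*Step 2: construction of the factor.* Let $\Phi_j(z)$ be the function $u\mapsto\hat F_j(zu)$, regarded as an element of $L_2$ of the uniform probability on the unit sphere. For $|z|\le4R$, its maximum modulus is at least $e^{-CV}$ and its Lipschitz constant is at most $e^{CV}$. Hence

$$e^{-CV}\le\|\Phi_j(z)\|\le e^{CV},\qquad\|\Phi_j'(z)\|\le e^{CV}. \tag{2.4}$$

Set $h=\langle\Phi_2,\Phi_1\rangle/\|\Phi_1\|^2$ and $\Psi=\Phi_2-h\Phi_1$. The function $h$ is smooth and even, and $h(0)=1$. Direct computation gives

$$\Psi(z)(u)=\frac{\int\Omega_{u,v}(z)\overline{\hat F_1(zv)}\,\mathrm dv}{\|\Phi_1(z)\|^2},\qquad \bar\partial h=\frac{\langle\Psi,\Phi_1'\rangle}{\|\Phi_1\|^2}.$$

Both quantities are negligible. Since $h\Phi_1=\Phi_2-\Psi$, (2.4) shows that $\big|\ln|h|\big|\le CV$. So $h$ has a smooth logarithm $\ell$ on the disc with $\ell(0)=0$. This logarithm is even, and $\bar\partial\ell=\bar\partial h/h$ is odd and negligible. The area integral

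$$\chi(z)=\frac1\pi\int_{|\zeta|<4R}\frac{\bar\partial\ell(\zeta)}{z-\zeta}\,\mathrm d^2\zeta$$

is therefore even and negligible. By the Cauchy–Pompeiu formula, $g=\ell-\chi+\chi(0)$ is holomorphic on $|z|<4R$. It is even, vanishes at zero, and satisfies $\operatorname{Re}g\le CV$. The Borel–Carathéodory inequality and Schwarz's lemma give

$$|g(z)|\le AV|z/R|^2,\qquad|z|\le R, \tag{2.5}$$

where $A$ depends only on $d,b,p$.

The difference $e^g-h$ is negligible, hence so is $\Phi_2-e^g\Phi_1$, uniformly in $u$. Put $D=L_1-e^gL_2$. Then $D\Phi_1=(L_1\Phi_1-L_2\Phi_2)+L_2(\Phi_2-e^g\Phi_1)$, so $D$ is negligible on $[0,R]$ by (2.2) and (2.4). Fix $K\ge8A$, large enough for Step 4, and then fix $c_0$ so that

$$|\hat F_2(tu)-e^{g(t)}\hat F_1(tu)|\le e^{-KV},\qquad|D(t)|\le e^{-KV},\qquad t\in[0,R]. \tag{2.6}$$

*Step 3: size of the factor.* We show that, for some $\tau\asymp\varepsilon_n$ with $1/\tau\le R$,

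$$|g(z)|\le C\qquad\text{for }|z|\le1/\tau. \tag{2.7}$$

In cases I and II this follows from (2.5) with $\tau=\sqrt V/R$.

In case III, regard the even functions $g,L_j,D$ as functions of $\zeta=z^2/R^2=x+iy$. On the right half of the unit disc, $|L_j|\le1$ and $|D|\le2e^{AV|\zeta|}$. The function

$$\omega(\zeta)=1-\tfrac2\pi|\arg\zeta|-x$$

is bounded and harmonic in each of the two quarter discs. It is at most $1$ on the real radius and at most $0$ on the rest of the boundary. The maximum principle and (2.6) give

$$\ln|D(\zeta)|\le\ln2+AV(x+|y|)-KV\omega(\zeta).$$

On the disc $|\zeta-1/4|\le1/4$ we have $|\zeta|\le1/2$ and $x\ge2|\zeta|^2$. There, $\omega(\zeta)\ge(x/|\zeta|)(2/\pi-|\zeta|)\ge|\zeta|/4$. As $K\ge8A$, it follows that $|D|\le2$, and so $|e^gL_2|\le3$, on this disc.

Change the variable to $w=1-4\zeta$, so that the disc becomes $|w|\le1$. Put

$$\eta=1/\ln R,\qquad S=R\sqrt\eta/2,\qquad w_0=1-2\eta .$$

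The point $w_0$ corresponds to $z=\sqrt2S$, so $L_j(w_0)\ge e^{-CS^r}$ by (2.3). Let $\mu$ be the Poisson measure of $w_0$ on the unit circle. We have $(\operatorname{Re}g)^+\le\ln3-\ln|L_2|$, and $\ln|L_2|$ is subharmonic. Hence $\int(\operatorname{Re}g)^+\mathrm d\mu\lesssim S^r$.

Also $S^r=o(V)$, so (2.6) gives $|e^{g(w_0)}|\ge L_1(w_0)/2$. Thus $\int\operatorname{Re}g\,\mathrm d\mu=\operatorname{Re}g(w_0)\ge-CS^r$, and altogether

$$\int|\operatorname{Re}g|\,\mathrm d\mu\lesssim S^r .$$

Schwarz's integral formula reads

$$g(w)-g(w_0)=\int_{|v|=1}\frac{2v(w-w_0)}{(v-w)(v-w_0)}\,\frac{|v-w_0|^2}{1-w_0^2}\,\operatorname{Re}g(v)\,\mathrm d\mu(v).$$

If $|w|=1-\eta$, then $|v-w|\ge\eta$ and $|w-w_0|\ge\eta$, so $|v-w_0|/|v-w|\le2|w-w_0|/\eta$. The kernel is then at most $2|w-w_0|^2/\eta^2$ in modulus. Therefore

$$q(w)=\eta^2\,\frac{g(w)-g(w_0)}{(w-w_0)^2}$$

is $O(S^r)$ on $|w|=1-\eta$. It is holomorphic on $1-\eta\le|w|\le2$, and is $O(V)$ on $|w|=2$ by (2.5). Hadamard's three circles theorem gives $|q|\lesssim S^rV^{C\eta}\lesssim S^r$ on $1-\eta\le|w|\le1+\eta$.

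This annulus contains the disc $|w-1|\le\eta$, which corresponds to $|z|\le S$, and $g$ vanishes at its centre. Hence $|g(z)|\lesssim S^r$ for $|z|\le S$. By Schwarz's lemma, $|g(z)|\lesssim S^{r-2}|z|^2$ there. This proves (2.7) with $\tau=S^{r/2-1}=S^{-2/(\nu+2)}$.

*Step 4: conclusion.* Apply Lemma A.1 with radius $1/\tau$ and $\psi(t)=\exp g(\sqrt{t\cdot t})$, which is holomorphic because $g$ is even. By (2.6) and (2.7), $W(F_1,F_2)\lesssim\tau$. In case I the argument so far has used only the spherical symmetry of the errors and the bound on their first moments. This proves the last assertion as well.

For the scale, let $U=\min\{\tau^{-2},V\}\asymp1/\tilde\varepsilon_n$. As a function of $z^2$, $D$ is bounded by $e^{(\sigma_2^2+1)V}$ on the disc of radius $U$ and by $e^{-KV}$ on $[0,U]$. In the disc slit along $[0,U]$, the slit has harmonic measure at least an absolute constant at points of modulus at most $U/2$. For $K$ large, the two-constants theorem thus gives $|D|\le e^{-V}$ when $|z^2|\le U/2$.

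At $z^2=-2it$, $L_j$ is the characteristic function of $\sigma^2$. Lemma A.1, with radius $U/4$ and $\psi(t)=\exp g(\sqrt{-2it})$, gives $\widetilde W(G_1,G_2)\lesssim1/U$. □

The upper bounds in Theorem 1.1 follow. For each integer $k$, fix a sequence in $\Theta(k)$ whose mixtures are $\|\cdot\|_*$-dense among those of $\Theta(k)$. Find the least $k\le n$ for which some term satisfies $\|P_{F,G}-\mathbb P_n\|_*<3n^{-1/4}$, and return the first such term. If there is none, return a fixed pair.

By (2.1), outside an event of probability $e^{-\sqrt n/2}$, the estimate lies in $\Theta(\lceil b\rceil)$ and its mixture is within $5n^{-1/4}$ of the truth. Theorem 2.1 then applies. On the exceptional event the loss is $O(n)$, since laws in $\mathcal F(k)$ have first moments $O(k)$. The same construction works for general symmetric errors.

Letting $n\to\infty$ in Theorem 2.1 also shows that the model is identifiable on $\bigcup_b\Theta(b)$.

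## 3. Lower bounds on the convergence rates

By Le Cam's two-point inequality, the next result completes the proof of Theorem 1.1. Matching normal moments by Gauss quadrature is a known device (Wu and Yang, 2020; Kotekal, 2024). The additional difficulty here is that the alternatives must satisfy (1.1) with a fixed constant, which symmetric quadrature rules do not.

**Theorem 3.1.** *There is $b^*$ such that, for all large $n$, $\Theta(b^*)$ contains two pairs with*

$$\|f_{F_0,G_0}-f_{F_1,G_1}\|_1=o(1/n),\qquad W(F_0,F_1)\gtrsim\varepsilon_n,\qquad\widetilde W(G_0,G_1)\gtrsim\varepsilon_n^2 .$$

*If $\nu=\infty$, then $G_0$ and $G_1$ can be taken to be point masses. The class also contains two pairs whose densities are at $L_1$-distance $o(1/n)$ and for which $\widetilde W\gtrsim1/\ln n$.*

*Proof.* Throughout, $F_0$ is the point mass at the origin.

*Case I.* Choose $\kappa>0$ with $1/2-1/\delta-\kappa>1/\nu$, and an even integer $N\sim(2/\kappa)\ln n/\ln\ln n$. Put $\tau=N^{1/\delta-1/2}\asymp\varepsilon_n$. Let $F_1$ be the law of $N^{1/\delta}(Y_1,\dots,Y_d)$, where the $Y_i$ are independent with the law $Q$ of Lemma A.4. Since $1\le p\le2$,

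$$\min\{N^{1/\delta}|z|,\ N^{2/\delta-1}|z|^2\}\le|z|^p .$$

So $F_1$ satisfies (1.1) with a fixed constant. The lower bound comes from the first coordinate and the upper bound from the product structure.

Each coordinate of $F_1$ is bounded by $3\tau\sqrt N$ and has the same moments of order less than $N$ as $N(0,\tau^2)$. Expanding the normal kernel in Hermite polynomials, one coordinate at a time, gives for $\sigma\ge10\tau$

$$\|F_1*\phi_\sigma-\phi_{\sqrt{\sigma^2+\tau^2}}\|_1\le d\sum_{k\ge N}\frac{(3\tau\sqrt N)^k+\tau^k\sqrt{k!}}{\sigma^k\sqrt{k!}}\le4d(5\tau/\sigma)^N .$$

If $\nu=\infty$, let $G_1$ be the point mass at $\sigma_2/2$. Otherwise let $G_1((0,s])=\exp\{(\sigma_2/2)^{-\nu}-s^{-\nu}\}$ for $s\le\sigma_2/2$. Put $s_n=\tau N^\kappa$. Obtain $G_0$ from $G_1$ by replacing $\sigma$ with $\sqrt{\sigma^2+\tau^2}$ whenever $\sigma>s_n$. This at most doubles $\sigma$, so both laws satisfy (1.2) with a fixed constant. By the choice of $\kappa$ and $N$,

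$$\|f_{F_0,G_0}-f_{F_1,G_1}\|_1\le2G_1((0,s_n])+4d(5N^{-\kappa})^N=o(1/n).$$

The second and fourth moments of a coordinate of $F_1$ give $W(F_0,F_1)\ge\tau/\sqrt3$, by Hölder's inequality. The means of $\sigma^2$ differ by at least $\tau^2/2$.

*Cases II and III.* Let $V=C_1\ln n$ and $R=V^{1/p}$. Put $\omega=1/R$ in case II. In case III put $\omega=\kappa\sqrt{\ln R}/R$, where $0<2d\kappa^2<p-r$. Let $Y/\omega^2$ be Poisson with mean $\lambda=\omega^{-r}$, and set $\tau^2=EY=\omega^{2-r}$. Then $\tau\asymp\varepsilon_n$. Let $H$ be the law of $\sqrt YZ$. For $|u|=1$,

$$\hat H(zu)=\exp\{\lambda(e^{-\omega^2z^2/2}-1)\},\qquad\big|\ln|\hat H(zu)|\big|\le\Lambda(|z|),$$

where $\Lambda(t)=\lambda(e^{\omega^2t^2/2}-1)$.

For $t\le1/\omega$ we have $\Lambda(t)\le\lambda\omega^2t^2\le t^r$. For $1/\omega\le t\le2\sqrt dR$, we have $\Lambda(t)\le e^{2d}\omega^{-p}$ in case II and $\Lambda(t)\le\omega^{-r}R^{2d\kappa^2}=o(\omega^{-p})$ in case III. Thus $\Lambda(t)\le e^{2d}(1+t^p)$ up to $2\sqrt dR$, and $\Lambda(R)=o(R^2)$. In particular, for some $C_2=C_2(d)\ge1$,

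$$\int e^{2R|\theta|}\mathrm dH\le e^{C_2V},\qquad|\hat H(zu)|\ge e^{-C_2V}\quad\text{for }|z|\le R .$$

Obtain $H'$ by moving to the origin the mass of $H$ outside the ball of radius $3C_2R^{p-1}$. For $|z|\le R$, this changes $\hat H(zu)$ by at most $2e^{-2C_2V}$. For $|z|\ge R$, $m_{H'}(z)\le e^{3C_2|z|^p}$. So Lemma A.3(ii) applies to $H'$. It gives a law $F_1$ in a fixed class $\mathcal F(b^*)$, within $O(e^{-V})$ of $H$ in total variation.

Let $G_1$ be uniform on $(0,\sigma_2/2]$. Let $G_0$ be the law of $(\sigma^2+\min\{Y,\sigma_2^2/2\})^{1/2}$, with $\sigma\sim G_1$ independent of $Y$. Chernoff's bound gives

$$\Pr(Y>\sigma_2^2/2)\le e^{\Lambda(R)-\sigma_2^2R^2/4}\le e^{-\sigma_2^2V/8}.$$

For $C_1$ large, both $f_{F_0,G_0}$ and $f_{F_1,G_1}$ are therefore within $o(1/n)$ of $f_{H,G_1}$.

To check (1.2), note that $\Pr(Y\le s^2/2)\ge1/2$ if $s\ge2\tau$. If $s<2\tau$, this probability is at least $e^{-\lambda}$, and $\lambda=\tau^{-\nu}\le2^\nu s^{-\nu}$. Hence $G_0((0,s])\ge(s/2\sigma_2)\exp(-2^\nu s^{-\nu})$, which implies (1.2) with a fixed constant. Finally, $Y/\tau^2\to1$ in probability. So $W(F_0,F_1)\gtrsim\tau$, and the means of $\sigma^2$ differ by at least $\tau^2/2$.

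*The bound $1/\ln n$.* For $j=0,1$, let $\vartheta_j$ be uniform on $\{(2l+j)\pi/m:0\le l<m\}$. The variables $\cos\vartheta_0$ and $\cos\vartheta_1$ have the same moments of order less than $m$. Their atoms interlace, with gaps of order $1/m$ in $[-1/2,1/2]$, so their Wasserstein distance is $\gtrsim1/m$.

Let $G_j$ give mass $1/2$ to the uniform law on $(0,\sigma_2/2]$, and mass $1/2$ to the law under which $\sigma^2=\frac12\sigma_2^2(1+\frac12\cos\vartheta_j)$. Then $\widetilde W(G_0,G_1)\gtrsim1/m$. The normal density with variance $\frac12\sigma_2^2(1+\zeta)$ is an $L_1$-valued holomorphic function on $|\zeta|<1$. Its Taylor series gives $\|f_{F_0,G_0}-f_{F_0,G_1}\|_1\lesssim(2/3)^m$. Take $m=\lceil3\ln n\rceil$. □

## 4. Convergence rates of posteriors for the mixing distributions

Let $\pi$ be the prior under which $F$ and $G$ are independent Dirichlet processes, with finite base measures $\alpha$ on $\mathbb R^d$ and $\gamma$ on $(0,\sigma_2]$. The following assumptions are made.

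- **(A)** The measure $\alpha$ has a density $\alpha'$. If $\delta<\infty$, then $\int e^{c|\theta|^\delta}\mathrm d\alpha<\infty$ for some $c>0$. If $\delta=\infty$, then $\alpha$ is concentrated on a cube $[-a,a]^d$.
- **(B)** If $\nu<\infty$, then $\gamma((0,s])\gtrsim s^{\nu'}$ on $(0,\sigma_2]$ for some $\nu'<\nu$.

Write $H_n(K)=\{(F,G):W(F,F_0)\le K\varepsilon_n,\ \widetilde W(G,G_0)\le K\tilde\varepsilon_n\}$.

**Theorem 4.1.** *Under (A) and (B), $\pi(\bigcup_b\Theta(b))=1$. For $\pi$-almost every $(F_0,G_0)$ there is $K$ such that $\pi(H_n(K)^c\,|\,X^n)\to0$ almost surely under $P_{F_0,G_0}$.*

*Proof.* Separate the first three atoms in the stick-breaking representation (Sethuraman, 1994). In the notation of Lemma A.3, this gives

$$F=(F')^w. \tag{4.1}$$

Here $F'$ is again a Dirichlet process with base measure $\alpha$, the atoms $\xi_1,\xi_2,\xi_3$ are drawn from $\alpha/\alpha(\mathbb R^d)$, and $w$ has a positive continuous density on $[0,\infty)^3$. All of these are independent. By (A), $F'$ almost surely satisfies the right inequality in (1.1) for some $b$. Lemma A.3(i) then shows that $F\in\bigcup_b\mathcal F(b)$ almost surely.

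Let $\nu<\infty$. The beta distribution of $G((0,s])$ gives $\pi(G((0,s])\le y)\le Cy^{\gamma((0,s])}$ for small $s$ and $y\le1/2$. By (B),

$$\pi\big(G((0,s])\le e^{-s^{-\nu}}\big)\le C\exp(-cs^{\nu'-\nu}). \tag{4.2}$$

The Borel–Cantelli lemma along $s=2^{-k}$ proves the first assertion.

The rest follows Doob's (1949) argument. The map $(F,G)\mapsto P_{F,G}$ is Borel and injective on $\bigcup_b\Theta(b)$, so it has a Borel inverse. Under the joint law of parameter and data, $(F,G)$ is thus almost surely a function of the infinite sample. By martingale convergence, for each integer $k$, $\pi(\Theta(k)|X^n)\to1$ almost surely on the event that the truth lies in $\Theta(k)$.

By (2.1), the posterior probability of $\{\|P_{F,G}-\mathbb P_n\|_*>2n^{-1/4}\}$ has summable expectations under the joint law, and so tends to zero almost surely. Also, the true mixture is eventually within $2n^{-1/4}$ of $\mathbb P_n$. Theorem 2.1 and Fubini's theorem finish the proof. □

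Theorem 4.1 concerns only discrete truths, for which the rates need not be sharp. A uniform result holds for the conditioned prior $\pi_b=\pi(\cdot\,|\,\Theta(b))$, which does not depend on $n$.

**Theorem 4.2.** *Assume (A) and (B). Suppose that $\gamma$ has a density bounded below by $\exp(-C\sigma^{-C})$. Suppose also that $\alpha'(\theta)\ge\exp\{-C(1+|\theta|^C)\}$ on $\mathbb R^d$, or on $[-a,a]^d$ if $\delta=\infty$.*

*Given $b_0>0$ and $\beta\in(0,1)$, let $\Theta_0$ consist of the pairs in $\Theta(b_0)$ with $\int\sigma^{-\beta}\mathrm dG_0\le b_0$ and, if $\delta=\infty$, with $F_0([-a,a]^d)=1$. Then for every sufficiently large $b$ there is $K$ such that*

$$\sup_{(F_0,G_0)\in\Theta_0}E_{F_0,G_0}\,\pi_b(H_n(K)^c\,|\,X^n)\to0 .$$

*Proof.* Let $\mathrm{KL}$ denote the Kullback–Leibler divergence. The first three steps show that, uniformly over $\Theta_0$ and for small $\eta$,

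$$\pi\big((F,G)\in\Theta(b):\ \mathrm{KL}(f_{F_0,G_0},f_{F,G})\le C\eta^{\beta/4}\big)\ge\exp(-\eta^{-C}). \tag{4.3}$$

We represent Dirichlet processes as normalized gamma processes. A gamma variable with shape $t\le1$ has density at least $t/(2e^2)$ on $(0,2]$.

*Step 1: the location.* Let $M=C_1(\ln\frac1\eta)^{1/\delta}$, or $M=a$ if $\delta=\infty$. Divide $[-M,M]^d$ into equal cubes $A_1,\dots,A_I$ with side in $[\eta/2,\eta]$ and $0\in A_1$. Let $A_0$ be the complement of $[-M,M]^d$. For $c_1$ small and $C_1$ large,

$$\int_{A_0}e^{c_1|\theta|^\delta}\,\mathrm d(\alpha+F_0)\le\eta/2 .$$

If $\delta=\infty$, all terms involving $A_0$ vanish. Put $p_1=F_0(A_0\cup A_1)$ and $p_i=F_0(A_i)$ for $i\ge2$. Let $\Gamma$ be the gamma process that generates $F'$ in (4.1). By independence and Markov's inequality, the event

$$p_i\le\Gamma(A_i)\le p_i+\eta/I\quad(1\le i\le I),\qquad\int_{A_0}e^{c_1|\theta|^\delta}\mathrm d\Gamma\le\eta$$

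has probability at least $\exp(-\eta^{-C})$.

Let $R^p=c_2\ln\frac1\eta$, with $c_2$ small. On this event, for $|z|\le R$ and $|u|=1$,

$$|\hat F'(zu)-\hat F_0(zu)|\le C\eta\big\{(1+R)e^{\sqrt dMR}+e^{CR^p}\big\}\le\eta^{1/2}\le\tfrac12e^{-b_0(1+R^p)} .$$

For $|z|\ge R$, we have $m_{F'}(z)\le e^{\sqrt dM|z|}+e^{C|z|^p}\le e^{C'|z|^p}$, because $M\lesssim R^{p-1}$. So Lemma A.3(ii) applies to $F'$ with fixed constants, and we take its constant $K$ to be at least $1/c_2$.

The triple $\xi$ is admissible for a fixed constant with positive probability, and the density of $w$ is bounded below near zero. Hence, with conditional probability at least $\eta^C$, the law $F$ belongs to a fixed class $\mathcal F(b)$ and satisfies $F(A_i)\ge e^{-5\eta}p_i$ for $1\le i\le I$.

*Step 2: the scale.* Put $s=\eta^{1/4}$ and $B_0=(0,s]$. Divide $(s,\sigma_2]$ into consecutive intervals $B_1,\dots,B_J$ with length in $[\eta/2,\eta]$. Let $q_0=\eta$, $q_1=G_0(B_0\cup B_1)$ and $q_j=G_0(B_j)$ for $j\ge2$. As in Step 1, with probability at least $\exp(-\eta^{-C})$, $G(B_j)\ge e^{-2\eta}q_j$ for $0\le j\le J$.

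If $\nu<\infty$, condition (1.2) must also be secured. The normalized restriction $\bar G$ of $G$ to $B_0$ is independent of the cell masses, and $\bar G\ge G$ on $B_0$. By (4.2), with probability at least $1/2$, $\bar G((0,x])\ge e^{-x^{-\nu}}$ at all the points $x=2^{-k}s$, $k\ge0$. On the intersection of the two events,

$$G((0,x])\ge\frac{x^4}{32}\,e^{-2^\nu x^{-\nu}}\quad(x\le2s),\qquad G((0,x])\ge\tfrac12G_0((0,x/2])\quad(x>2s).$$

So $G$ belongs to a fixed class $\mathcal G(b)$.

*Step 3: the divergence.* Draw $(\theta,\sigma)$ from $F_0\times G_0$. Draw $(\theta',\sigma')$ from $F\times G$ conditioned on the same cells, with $A_1$ in place of $A_0$ and $B_1$ in place of $B_0$. On the events above, the law of $(\theta',\sigma')$ is at most $e^{7\eta}(F\times G)$. Joint convexity of the divergence gives

$$\mathrm{KL}(f_{F_0,G_0},f_{F,G})\le7\eta+E\Big[d\ln\frac{\sigma'}{\sigma}+\frac d2\Big(\frac{\sigma^2}{\sigma'^2}-1\Big)+\frac{|\theta-\theta'|^2}{2\sigma'^2}\Big].$$

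The last term in brackets has mean $O(\eta/s^2)$. The first two are $O(\eta/s)$ if $\sigma>s$, and their sum is at most $C(s/\sigma)^\beta$ if $\sigma\le s$. The total is $O(s^\beta)$, which proves (4.3).

*Step 4: conclusion.* This is Schwartz's (1965) argument. By (4.3), there is $\kappa\in(0,1/8]$ such that the set $B=\{\mathrm{KL}\le n^{-4\kappa}\}$ has $\pi_b(B)\ge e^{-\sqrt n}$. Let $\mathcal R_n$ be the likelihood ratio of $(F,G)$ to the truth. On $B$, $E(\ln\mathcal R_n)^-\le n^{1-4\kappa}+1$. Jensen's and Markov's inequalities show that, with probability tending to one uniformly,

$$\int\mathcal R_n\,\mathrm d\pi_b\ge\exp(-\sqrt n-n^{1-3\kappa}).$$

Consider the test that rejects when $\|\mathbb P_n-P_{F_0,G_0}\|_*>2n^{-\kappa}$. Against the alternative $\{\|P_{F,G}-P_{F_0,G_0}\|_*>4n^{-\kappa}\}$, both of its error probabilities are at most $\exp(-n^{1-2\kappa}/2)$, by (2.1). Since $\sqrt n+n^{1-3\kappa}=o(n^{1-2\kappa})$, the posterior probability of this alternative tends to zero in mean, uniformly over $\Theta_0$. Theorem 2.1 gives the result. □

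When $b_0$ is large, and also $a$ if $\delta=\infty$, all the pairs built in Section 3 belong to $\Theta_0$. The rates of Theorem 4.2 are then optimal over $\Theta_0$. The theorem covers a normal base measure and a sub-Gaussian $F_0$, provided that $\nu<\infty$.

Some questions remain open. We have not shown that the unconditioned posterior converges at every point of $\Theta(b)$, since its support contains laws that violate (1.1). The estimator of Section 2 adapts to $b$ but uses $\delta$ and $\nu$. Neither its computation nor that of the conditioned posterior has been addressed.

## Appendix A. Auxiliary results

The first lemma converts a bound on a Fourier multiplier into a Wasserstein bound. The others produce laws satisfying (1.1).

**Lemma A.1.** *Let $\mu_1,\mu_2$ be laws on $\mathbb R^k$ with second moments at most $C_0$. Let $\psi$ be holomorphic on the ball of radius $T\ge1$ in $\mathbb C^k$, with $\psi(0)=1$ and $|\psi|\le C_0$. If $|\hat\mu_2-\psi\hat\mu_1|\le T^{-2k-2}$ at the real points of the ball, then $W(\mu_1,\mu_2)\le C/T$, where $C=C(k,C_0)$.*

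*Proof.* Fix a Schwartz probability density $J$ with $\hat J$ supported in $|t|\le1/2$, and put $J_T=T^kJ(T\,\cdot)$. Then $W(\mu_j,\mu_j*J_T)\lesssim1/T$. Write

$$(\mu_2-\mu_1)*J_T=\mu_1*h+\rho,\qquad\hat h=(\psi-1)\hat J_T,\qquad\hat\rho=(\hat\mu_2-\psi\hat\mu_1)\hat J_T .$$

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Cauchy's estimates bound the derivatives of $\hat h(T\,\cdot)$, so $|h(x)|\lesssim T^k(1+T|x|)^{-k-3}$. Since $\int h=0$,

$$\Big|\int\varphi\,(\mu_1*h)\Big|\le\int|x||h(x)|\,\mathrm dx\lesssim1/T .$$

Next, $\|\rho\|_\infty\lesssim T^{-k-2}$ by Fourier inversion, and $\int|x|^2|\rho|\lesssim1$ by the decomposition above. Splitting the integral at $|x|=T$ gives $\int|\varphi\rho|\lesssim1/T$. Kantorovich duality completes the proof. □

**Lemma A.2.** *Let $1\le p\le2$ and $2\le m\le6$. Let $E_0,\dots,E_m:\mathbb C\to\mathbb C^2$ be entire, with $|E_j(z)|\le e^{b(1+|z|^p)}$. Suppose that, on a closed set $\mathcal Z$,*

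$$\max_{1\le i<j\le m}|\det(E_i(z),E_j(z))|\ge e^{-b(1+|z|^p)} .$$

*There is $B=B(b,p)$ such that, for each $\lambda\in(0,1)$ and all $w\in[0,1]^m$ outside a set of measure at most $\lambda$,*

$$\Big|E_0(z)+\sum_{j=1}^mw_jE_j(z)\Big|\ge\lambda^2e^{-B(1+|z|^p)}\qquad\text{for all }z\in\mathcal Z .$$

*Proof.* Let $\mathcal Z_k=\mathcal Z\cap\{k-1\le|z|<k\}$ and take $z_0\in\mathcal Z_k$. Suppose, say, that the pair $(1,2)$ attains the maximum at $z_0$. Fix $w_3,\dots,w_m$ and put $w'=(w_1,w_2)$. By Cauchy's estimates and Cramer's rule, there is $M=e^{Ck^p}$ such that, on $|z-z_0|\le1/M$,

$$E_0+\sum_jw_jE_j=(E_1,E_2)\,(w'-\psi(z)),$$

where $\psi$ is holomorphic and $\|(E_1,E_2)^{-1}\|$, $|\psi'|$, $|\psi''|$ are at most $M$.

Let $\eta\le1/M$. Call $w'$ bad if the left side has norm less than $\eta^2$ at some $z$ with $|z-z_0|\le\eta$. In that case

$$|w'-\psi(z_0)-(z-z_0)\psi'(z_0)|\le2M\eta^2 .$$

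The bad set thus has diameter at most $6M\eta$. Choose a unit vector $v\in\mathbb C^2$ with $v\cdot\psi'(z_0)=0$, the product being bilinear. Bad points satisfy $|v\cdot w'-v\cdot\psi(z_0)|\le2M\eta^2$. The vector $w'$ is real, and one of $\operatorname{Re}v$, $\operatorname{Im}v$ has norm at least $1/\sqrt2$. So the bad set lies in a strip of width $6M\eta^2$, and its area is at most $36M^2\eta^3$.

The set $\mathcal Z_k$ is covered by $O(k^2/\eta^2)$ such discs. By Fubini's theorem, they exclude a set of $w$ of measure at most $Ck^2M^2\eta$. Take $\eta=\lambda2^{-k}/(Ck^2M^2)$ and sum over $k$. □

Call a triple $\xi_1,\xi_2,\xi_3\in\mathbb R^d$, with first coordinates $x_1,x_2,x_3$, *$b$-admissible* if all $|\xi_j|\le b$ and

$$\max_{j=2,3}|\sin z(x_j-x_1)|\ge b^{-1}\min\{|z|,|z|^{-2}\},\qquad z\in\mathbb C. \tag{A.1}$$

A triple is admissible for some $b$ if $\vartheta=(x_3-x_1)/(x_2-x_1)$ satisfies $|k\vartheta-l|\gtrsim k^{-2}$ for all integers $k\ne0$ and $l$. To see this, use $|\sin\zeta|\ge\frac2\pi\operatorname{dist}(\zeta,\pi\mathbb Z)$. Let $\pi k$ and $\pi l$ be the points of $\pi\mathbb Z$ nearest to $z(x_2-x_1)$ and $z(x_3-x_1)$. If $k=0$, the left side of (A.1) is $\gtrsim|z|$. Otherwise it is $\gtrsim|k\vartheta-l|\gtrsim|z|^{-2}$. This covers Lebesgue-almost every triple, and also $(x_1,x_2,x_3)=(0,1,\sqrt2)$.

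**Lemma A.3.** *Let $F$ satisfy the right inequality in (1.1), and let $\xi$ be $b$-admissible. Put*

$$F^w=\frac{F+w_1\delta_{\xi_1}+w_2\delta_{\xi_2}+w_3\delta_{\xi_3}}{1+w_1+w_2+w_3}.$$

*(i) For almost every $w\in[0,\infty)^3$, $F^w\in\bigcup_B\mathcal F(B)$.*

*(ii) Suppose that $F$ also satisfies the left inequality in (1.1) for $|z|\le R$, where $R\ge1$. Let $K\ge3b+2$ and $\eta=e^{-KR^p}$. Then $F^w\in\mathcal F(B)$ for at least half of the $w\in[0,\eta]^3$, in the sense of Lebesgue measure, where $B$ depends only on $b,K,p$.*

*Proof.* Every $F^w$ satisfies the right inequality. Let $e_1$ be the first coordinate vector. Lemma A.2 will be applied with

$$E_0(z)=(\hat F(ze_1),\hat F(-ze_1)),\qquad E_j(z)=\eta\,(e^{izx_j},e^{-izx_j}),$$

for which $|\det(E_1,E_j)|=2\eta^2|\sin z(x_j-x_1)|$.

(i) By Schwarz's lemma, $m_{F^w}\ge1/2$ on a disc $|z|\le r_0$ that does not depend on $w$. Apply Lemma A.2 on $|z|\ge r_0$, with $\eta$ any positive integer, and let $\lambda\to0$.

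(ii) On $|z|\le R$, the atoms contribute at most $3\eta e^{bR}\le\frac12e^{-b(1+R^p)}$, so the left inequality persists up to a constant factor. On $|z|\ge R$ we have $\eta\ge e^{-K|z|^p}$. By (A.1), Lemma A.2 applies there with $\lambda=1/2$ and a constant depending only on $b$ and $K$. □

**Lemma A.4.** *There is an absolute constant $B$ with the following property. For every large even $N$, some law $Q$ on $[-3,3]$ has the same moments of order less than $N$ as the centred normal law with variance $1/N$, and satisfies*

$$|\ln m_Q(z)|\le1+B\min\{|z|,|z|^2/N\},\qquad z\in\mathbb C .$$

*Proof.* For $y\in\{1,\sqrt2\}$ and $x\in\{0,1,\sqrt2\}$, let $\lambda_{x,y}$ be the real signed measure with transform $e^{izx}\sin^N(yz/N)$. It is supported in $[-3,3]$, has total variation one, and its moments of order less than $N$ vanish. Put $\eta=e^{-4N}$ and $\mu=\eta\sum|\lambda_{x,y}|$.

Let $H$ be the Gauss quadrature rule with $N+1$ nodes for the given normal law. It is exact up to degree $2N+1$, and its nodes lie in $[-2,2]$. Let $h_k$ be the orthonormal polynomials of the normal law. Cramér's inequality for Hermite polynomials gives $|h_k(t)|\le2e^{Nt^2/4}$. Define $q=\sum_{k<N}h_k\int h_k\,\mathrm d\mu$. Then $qH$ and $\mu$ have the same moments of order less than $N$, and $|q|\le24Ne^{13N/4}\eta\le1$ on $[-2,2]$. For every $w\in[0,1]^6$, therefore,

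$$Q_w=(1-q)H+\mu+\eta\sum w_{x,y}\lambda_{x,y}$$

is a probability measure on $[-3,3]$ with the required moments.

For $|z|\le N/20$, Taylor expansion gives

$$|\hat Q_w(z)-e^{-z^2/2N}|\le\sum_{k\ge N}(3e/20)^k+\sum_{k\ge N/2}(e/400)^k\le2^{-N},$$

whereas $|e^{-z^2/2N}|\ge e^{-N/800}$. This proves the claimed bound on that disc.

For $|z|\ge N/20$, apply Lemma A.2 with $p=1$ and

$$E_0(z)=(\hat Q_0(z),\hat Q_0(-z)),\qquad E_{x,y}(z)=\eta\sin^N(yz/N)\,(e^{izx},e^{-izx}).$$

All these vectors have norm at most $2e^{3|z|}$. By (A.1), we can choose $y$ with $|\sin(yz/N)|\ge e^{-C|z|/N}$, and $x\ne0$ with $|\sin zx|\ge e^{-C|z|}$. Then

$$|\det(E_{0,y},E_{x,y})|=2\eta^2|\sin(yz/N)|^{2N}|\sin zx|\ge e^{-C'|z|},$$

with $C'$ absolute. Hence some $w$ gives $e^{-C''|z|}\le m_{Q_w}(z)\le e^{3|z|}$ for all $|z|\ge N/20$. Since $|z|\le20|z|^2/N$ in this range, $Q=Q_w$ has the stated property. □

**Lemma A.5.** *Let $F$ satisfy the right inequality in (1.1). Suppose that $Y=u\cdot\theta-x_0$ is nonnegative for some unit vector $u$ and some $x_0\in\mathbb R$. Then $F\in\bigcup_B\mathcal F(B)$ in either of the following cases:*

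*(i) $\Pr(Y=0)>1/2$;*

*(ii) $Y$ has a nonincreasing density on $(0,\infty)$ whose derivative is not almost everywhere zero.*

*Proof.* One of $\pm z$ lies in the closed upper half-plane, and the shift by $x_0$ costs a factor of at most $e^{|x_0z|}$. So it suffices to bound below, on that half-plane, the characteristic function $\varphi$ of $Y$. In case (i), $|\varphi|\ge2\Pr(Y=0)-1$.

In case (ii), write the density as $\mu((y,\infty))$, and take a nonzero finite absolutely continuous measure $\mu_0\le\mu$. Then

$$\operatorname{Re}\{-iz\varphi(z)\}=\int(1-\operatorname{Re}e^{izy})\,\mathrm d\mu(y)\ge\int(1-\operatorname{Re}e^{izy})\,\mathrm d\mu_0(y).$$

The last expression is continuous, is positive for $z\ne0$, and tends to $\mu_0(\mathbb R)$ at infinity by the Riemann–Lebesgue lemma. As $\varphi(0)=1$, it follows that $|\varphi(z)|\gtrsim1/(1+|z|)$. □

For $d\ge2$, Lemma A.5 covers every law on a hyperplane with the required tails, as well as the uniform laws on simplices and half-balls.
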